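# How Much Inequality Must a Harmless Regulator Tolerate? Tight Bounds for Lending with Several Loan Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator that imposes fairness on a bank knows the borrowers' utilities only approximately. For approve-or-reject decisions, Ben-Porat, Sandomirskiy, and Tennenholtz showed that equalizing the approximate welfare of two groups does not harm the disadvantaged one, provided that the approximate and true utilities agree on its identity. We show that this guarantee fails with two loan types, and we determine what *any* regulation can achieve instead.

Suppose that there are $m$ loan types, utilities are known up to a factor $\alpha>1$, and the regulator does not know the bank's revenues. In the worst case, the best welfare ratio between the groups that can be guaranteed without harm is exactly $\alpha^{2m+2}$. It is exactly $\alpha^{2m}$ if harm is forbidden only under the agreement above. We also find the exact optimum when the disadvantaged group may lose a factor $\beta\in(1,\alpha^2)$. This optimum is bounded in $m$ and converges to $\alpha^2\big((\alpha^2-1)/(\beta-1)\big)^{1-1/\alpha^2}$, but attaining it requires enforcing individual lotteries. For atomless populations and regulations that always leave the bank a deterministic optimum, the exact value is of order $(\alpha^2/\beta)^m/m$.

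## 1 Introduction

A fairness constraint is meant to help a disadvantaged group, but it is carried out by a party with other interests. Our running example is a bank that maximizes revenue and must give two groups the same welfare. The regulator cannot observe what a loan is worth to a borrower, so it measures welfare with *assumed* utilities. These differ from the borrowers' *underlying* utilities.

Ben-Porat, Sandomirskiy, and Tennenholtz (2021), henceforth BST, initiated the study of this *mismatch*. They proved that the Welfare-Equalizing (WE) constraint does not harm the disadvantaged group whenever the two utility functions agree on which group that is. Moreover, if the utilities are within a factor $\alpha$ of each other, WE leaves a true welfare ratio of at most $\alpha^2$. Their model has one kind of loan, and their conclusions state that the mismatch analysis carries over to several.

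Real banks offer menus. A borrower may prefer a short, cheap loan to a long, expensive one, while the regulator believes the opposite. The bank can then comply by "upgrading" her to a loan she likes less. We ask whether a better regulation can prevent this and still keep the groups close.

### 1.1 Our contribution

We allow $m$ loan types and treat any set of randomized classifiers as a regulation. The regulator knows the utilities up to a factor $\alpha>1$ and does not know the bank's revenues. A regulation is *$\beta$-safe* if it never reduces the disadvantaged group's welfare by more than a factor $\beta$. Its *inequality* is the worst true welfare ratio that it can leave between the two groups. All bounds are worst-case over populations.

> *Avoiding harm altogether forces inequality that is exponential in the number of loan types.*

The optimal inequality for $\beta=1$ is $\alpha^{2m+2}$. If safety is required only under BST's agreement hypothesis, it is $\alpha^{2m}$. So WE is optimal for one loan type, and no regulation extends its guarantees to two. The obstacle is a chain of loans in which the regulator cannot rank any two neighbors, although the two ends are far apart.

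> *If the regulator can enforce lotteries, allowing any fixed amount of harm removes the dependence on the number of loan types.*

Theorem 5 gives the optimal inequality for all $m$, $\alpha$, and $\beta\in[1,\alpha^2]$. The optimal regulation credits the bank for *random floors* on the quality of each borrower's loan.

> *Without lotteries, inequality remains exponential for every $\beta<\alpha^2$.*

Theorem 10 gives the exact optimum for atomless populations and *lottery-free* regulations, those under which the bank always has a deterministic optimum. This class includes all constraints on finitely many population averages.

| Permitted harm | All regulations | Lottery-free regulations |
|---|---|---|
| $\beta=1$ | $\alpha^{2m+2}$ | $\alpha^{2m+2}$ |
| $1<\beta<\alpha^2$ | tends to $\alpha^2\left(\frac{\alpha^2-1}{\beta-1}\right)^{1-1/\alpha^2}$ | $\Theta_{\alpha,\beta}\!\left(\frac{(\alpha^2/\beta)^m}{m}\right)$ |
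| $\beta=\alpha^2$ | $\alpha^2$ | $\alpha^2$ |

For instance, let $\alpha=\sqrt2$ and $m=20$. Avoiding harm forces an inequality above two million. With $\beta=1.1$, lotteries bring it below $6.4$, whereas lottery-free regulations cannot bring it below $5{,}000$.

### 1.2 Related Work on Harmful Fairness and Delegation

The closest work is BST, from which we take the three-party model, WE, and the notion of $\alpha$-approximation. Hossain, Mladenovic, and Shah (2020) independently proposed equalizing group welfare. Liu et al. (2018) and Hu and Chen (2020) identified other ways in which fairness can harm. More recently, Yang, Chang, and Chen (2026) showed that, for binary decisions that may use the sensitive attribute, standard constraints never lower the disadvantaged group's targeted selection rate. These papers analyze given constraints, while our lower bounds range over all constraints.

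Optimal fair multi-class classifiers are characterized by Xian, Yin, and Zhao (2023) and Zhang et al. (2026). There, the trade-off is between fairness and accuracy. Balcan et al. (2019) and Kim et al. (2020) build individual preferences over several outcomes into the definition of fairness. We are not aware of earlier lower bounds on the trade-off between harm and inequality for several outcomes under mismatch.

Choosing a set from which a self-interested agent picks is a delegation problem (Holmström 1984). Frankel (2014) and Alonso, Gan, and Hu (2025) study delegation when the agent's preferences are unknown. Floors (Malladi 2021) and stochastic mechanisms (Kováč and Mylovanov 2009) appear in this literature with different objectives. The observation that individually indistinguishable steps can add up to a large difference is classical (Luce 1956).

### 1.3 Paper structure

Section 2 presents the model and a general construction of safe regulations. Section 3 finds the optimum over all regulations, and Section 4 finds it over lottery-free ones. The appendix proves two corollaries.

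## 2 Model

Fix $m\ge1$, $\alpha>1$, and $\beta\in[1,\alpha^2]$, and put $q=\alpha^2/\beta$. All functions are bounded and measurable, and we identify classifiers that agree almost surely.

**Borrowers.** A borrower has attributes $(X,A)$, where $A\in\{0,1\}$ is her group and both groups have positive probability. She receives a decision $j\in\{0,\dots,m\}$, where $0$ is rejection. Her assumed utility is $u(x,a,j)\ge0$, with $u(x,a,0)=0$. An underlying utility $v$ is *plausible* if $u/\alpha\le v\le\alpha u$ pointwise. Utilities and revenues are already averaged over whether she repays.

**The bank.** A classifier $c$ assigns each $(x,a)$ a lottery over decisions. Writing $J$ for the resulting decision, revenue and welfare are
$$R(c)=\mathbb E[r(X,A,J)],\qquad W_{v,c}(a)=\mathbb E[v(X,A,J)\mid A=a].$$
A *bank* is a revenue function $r$ with $r(x,a,0)=0$ and a unique best decision $d(x,a)$ for each borrower. Thus $d$ is its unique unconstrained optimum. Group $a$ is *$v$-disadvantaged* if $W_{v,d}(a)<W_{v,d}(1-a)$, and *$u$-disadvantaged* is defined in the same way.

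**The regulator.** A *regulation* is a set $C$ of classifiers on which every bank attains its maximal revenue. We call the maximizers *bank-optimal*. Like WE, the set $C$ may depend on the population and on $u$, but not on $r$ or $v$. We assume no convexity, symmetry, or other structure.

**Definition 1.** A regulation is *$\beta$-safe* if, for every bank, every plausible $v$, and every bank-optimal $c$, a $v$-disadvantaged group $a$ has
$$W_{v,c}(a)\ge W_{v,d}(a)/\beta .$$
It is *$\beta$-safe under agreement* if this holds whenever $a$ is also $u$-disadvantaged. Its *inequality* is the least $D\in[1,\infty]$ such that $W_{v,c}(1-a)\le D\,W_{v,c}(a)$ for all banks, plausible $v$, bank-optimal $c$, and both $a$.

Let $I(m,\alpha,\beta)$ be the supremum, over populations and assumed utilities, of the infimum inequality of a $\beta$-safe regulation. Define $I^{\mathrm{agr}}$ in the same way for safety under agreement.

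### 2.1 Special cases of regulations

The WE constraint is the set $\{c: W_{u,c}(0)=W_{u,c}(1)\}$. Its inequality is at most $\alpha^2$, and BST's theorem says that for $m=1$ it is $1$-safe under agreement. Demographic Parity (Dwork et al. 2012), Equal Opportunity, and Equalized Odds (Hardt, Price, and Srebro 2016) are also regulations, with or without tolerances. A procedure in which the bank reports $r$ and is assigned a classifier is covered too, since the bank simply chooses from the procedure's range.

### 2.2 Regulations built from floors

Both of our optimal regulations come from one construction. Relabel each borrower's decisions so that $0=u_0\le u_1\le\dots\le u_m$. We suppress $(x,a)$ from the notation and write $\mathbb E_a$ for expectation given $A=a$.

A *plan* assigns each borrower a random pair $(L,J)$ of decisions with $L\le J$. Here $J$ is what she receives, and $L$ is a *floor* that the bank declares. A plan is *for* $c$ if $J$ is drawn according to $c$.

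**Definition 2.** A *floor standard with ratio $K$* specifies, for each group, a convex, $L^2$-closed set of permitted rules for drawing $L$. It must have two properties.

- **(F1)** For every bank and plausible $v$: if the floors in group $a$ are permitted, and $J=d$ almost surely on $\{L\le d,\ A=a\}$, then $\mathbb E_a v_J\ge\mathbb E_a v_d/\beta$.
- **(F2)** Every classifier has a plan with permitted floors and $\mathbb E_a u_L\ge\mathbb E_a u_J/K$ for both $a$.

The *certified welfare* of group $a$ is
$$F_a(c)=K\cdot\max\{\mathbb E_a u_L:\ \text{plans for $c$ with permitted floors}\}.$$
The plans with permitted floors form a bounded, closed, convex subset of an $L^2$ space, so they form a weakly compact set. Hence the maximum is attained. The function $F_a$ is concave and depends only on how $c$ treats group $a$. By (F2) and $L\le J$,
$$W_{u,c}(a)\le F_a(c)\le K\,W_{u,c}(a).\tag{1}$$
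For $\tau\ge1$, define
$$H_a=\{c:\ W_{u,c}(1-a)\le\tau F_a(c)\},\qquad C_\tau=H_0\cap H_1 .$$

**Proposition 3.** *The set $C_\tau$ is a regulation, allows the bank to reject everyone, and has inequality at most $\alpha^2\tau K$. Moreover, $C_q$ is $\beta$-safe and $C_1$ is $\beta$-safe under agreement.*

**Proof of Proposition 3.** Each $H_a$ is a continuous linear image of a weakly compact set of plans, and it contains the classifier that rejects everyone. So revenue attains its maximum on $H_0$, $H_1$, and $C_\tau$. The bound on inequality follows from (1) and plausibility.

If $d\in C_\tau$, the bank chooses $d$ and nobody is harmed. Otherwise, by symmetry, assume $d\notin H_0$. Let $c$ maximize revenue on $H_0$. The constraint binds at $c$. If it did not, then by concavity a small step toward $d$ would stay in $H_0$ and raise revenue. By (1),
$$W_{u,c}(0)\le\tau F_0(c)=W_{u,c}(1)\le\tau F_1(c),$$
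so $c\in H_1$. Therefore the bank-optimal classifiers in $C_\tau$ are exactly the maximizers on $H_0$.

*Group 0.* Take a plan attaining $F_0(c)$, and in group 0 replace $J$ by $d$ whenever $L\le d$. The floors are unchanged, so the new classifier is in $H_0$. Its revenue is strictly higher unless the replacement almost surely changes nothing. Thus (F1) applies, and $W_{v,c}(0)\ge W_{v,d}(0)/\beta$.

*Group 1.* We have $F_0(c)\ge F_0(d)$. Otherwise, switching to $d$ in group 0 would stay in $H_0$ and raise revenue. Hence $W_{u,c}(1)=\tau F_0(c)\ge\tau W_{u,d}(0)$. For $\tau=q$, this gives
$$W_{v,c}(1)\ge \frac{q}{\alpha^2}\,W_{v,d}(0)=\frac{W_{v,d}(0)}{\beta},$$
which suffices when group 1 is $v$-disadvantaged. For $\tau=1$, the fact that $d\notin H_0$ gives $W_{u,d}(1)>W_{u,d}(0)$. So group 1 is not $u$-disadvantaged, and nothing is required for it. ∎

## 3 Mismatch with Several Loan Types

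**Harmful agreement.** We first show that BST's theorem fails for $m=2$.

**Example 4.** There are two groups of equal size, each with a single borrower type. The table lists the values for loans 1 and 2. The utility $v$ is plausible for $\alpha=10/9$.

| | $u$ | $v$ | $r$ |
|---|---|---|---|
| $a=0$ | $(9,10)$ | $(10,9)$ | $(2,1)$ |
| $a=1$ | $(9,10)$ | $(9,11)$ | $(0,20)$ |

Without regulation, group 0 receives loan 1 and group 1 receives loan 2. Both $u$ and $v$ say that group 0 is disadvantaged.

On WE classifiers, $2R=\mathbb E_0[r_J+1.5u_J]+\mathbb E_1[r_J-1.5u_J]$. For decisions $0,1,2$, the two integrands are $(0,15.5,16)$ and $(0,-13.5,5)$. Giving everyone loan 2 uniquely maximizes both and satisfies WE. So WE lowers the disadvantaged group's true welfare from $10$ to $9$.

### 3.1 Can a better regulation avoid the harm?

For $1\le s<\alpha^2$, let
$$\rho(s)=\frac{\alpha^2-1}{\alpha^2-s},\qquad \Lambda(s)=s^{-(m-1)}+(\beta-1)\,\rho(s)^{m-1},\qquad \Lambda=\inf_{1\le s<\alpha^2}\Lambda(s).$$

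**Theorem 5.** *For all $m\ge1$, $\alpha>1$, and $1\le\beta\le\alpha^2$,*
$$I(m,\alpha,\beta)=\frac{\alpha^4}{\Lambda},\qquad\quad \frac{\alpha^2}{\Lambda}\le I^{\mathrm{agr}}(m,\alpha,\beta)\le\frac{\beta\alpha^2}{\Lambda}.$$
*The lower bounds hold even with one borrower type per group.*

The upper bounds rest on the following idea. If a borrower's floor is often low, the bank often gives her the loan she would have received anyway. This insures her against a mistaken upgrade. The next lemma concerns a single borrower and shows how high the floor can be on average.

**Lemma 6 (Random floors).** *Let $0=u_0\le\dots\le u_m$. For every $i$, there is a random $L\in\{0,\dots,i\}$ with $\mathbb E u_L\ge\Lambda u_i/\beta$ and*
$$\alpha^2u_j\,\mathbb P(L\le j)+\mathbb E\big[u_L\mathbf 1\{L>j\}\big]\ge q\,u_j\qquad\text{for all } j.\tag{2}$$

**Proof of Lemma 6.** If $u_i=0$, take $L=0$. Otherwise, start with all the mass at $i$, so that (2) holds for $j\ge i$. We move mass down one level at a time.

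Suppose that the lottery is supported on $\{j+1,\dots,i\}$ and satisfies (2) at all indices from $j+1$ on. Let $M=\mathbb E u_L$ and $p=\mathbb P(L=j+1)$. If $M\ge qu_j$, then (2) holds at all remaining indices and we stop. This happens at $j=0$ at the latest.

Otherwise, $u_{j+1}\le M<qu_j$, so $s=u_{j+1}/u_j$ lies in $[1,\alpha^2)$. Move mass $f$ from $j+1$ to $j$. This does not affect (2) at indices above $j$. The left side of (2) at $j$ becomes $M+f(\alpha^2u_j-u_{j+1})$. For $f=p$, this equals
$$\alpha^2pu_j+\mathbb E[u_L\mathbf 1\{L>j+1\}]\ \ge\ \tfrac1s\Big(\alpha^2pu_{j+1}+\mathbb E[u_L\mathbf 1\{L>j+1\}]\Big)\ \ge\ qu_j,$$
by (2) at $j+1$. So some $f\in(0,p]$ makes (2) an equality at $j$, and we move that amount.

Let $N=M-u_{j+1}/\beta$ be the mean minus $1/\beta$ times the lowest utility in the support. The equality says that $1/\beta-f=N/(\alpha^2u_j-u_{j+1})$. After the move, $N$ therefore becomes
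$$N+(1/\beta-f)(u_{j+1}-u_j)=\rho(s)\,N .$$
Initially $N=(1-1/\beta)u_i$, and there are at most $m-1$ moves. Denote their ratios by $s_1,\dots,s_{m-1}$, padding with ones. The final mean is
$$\frac{u_i}{\beta}\Big(\prod_k s_k^{-1}+(\beta-1)\prod_k\rho(s_k)\Big).$$
The function $\xi\mapsto\log\rho(e^\xi)$ is convex. Replacing every $s_k$ by their geometric mean thus keeps the first product and does not increase the second. So the final mean is at least $\Lambda u_i/\beta$. ∎

For the lower bounds we use *ladders*. A ladder has two groups of equal size, numbers $0=u_0<u_1<\dots<u_m$, and a parameter $y$ with $u_{m-1}/u_m<y<\alpha^2$. The assumed utility of decision $j$ is $u_j$ throughout group 0 and $yu_j$ throughout group 1. Write
$$w(c)=W_{u,c}(0),\qquad b(c)=W_{u,c}(1).$$

**Lemma 7 (Ladders).** *On a ladder, suppose that $C$ is $\beta$-safe, or that $y<1$ and $C$ is $\beta$-safe under agreement.*

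1. *For some bank, every bank-optimal $c$ has $b(c)\ge yu_m/\beta$.*
2. *Suppose a bank's $d$ gives loan $m$ to everyone in group 1 and to nobody in group 0. Then $\beta W_{v,c}(0)\ge W_{v,d}(0)$ for every bank-optimal $c$ and every plausible $v$.*
3. *If $c$ is bank-optimal for some bank and $b(c)>0$, the inequality of $C$ is at least $\alpha^2b(c)/w(c)$.*

**Proof of Lemma 7.** For (1), take a bank with $d\equiv m$, and let $v=\alpha u$ in group 0 and $v=u/\alpha$ in group 1. Group 1 is $v$-disadvantaged because $y<\alpha^2$, and it is also $u$-disadvantaged if $y<1$. Safety gives the claim.

For (2), we may set $v=\alpha u$ in group 1, since this changes neither side. Then $u_{m-1}<yu_m$ makes group 0 both $u$- and $v$-disadvantaged.

For (3), take $v=u/\alpha$ in group 0 and $v=\alpha u$ in group 1. ∎

**Proof of Theorem 5.** *Upper bounds.* Permit the floor rules that satisfy (2) for almost every borrower. This set is closed and convex.

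To check (F1), fix a borrower and let $p=\mathbb P(L\le d)$. When $L>d$, we have $v_J\ge u_L/\alpha$. By (2) at $j=d$,
$$\mathbb E v_J\ \ge\ p\,v_d+\tfrac1\alpha\mathbb E[u_L\mathbf 1\{L>d\}]\ \ge\ p\,v_d+\alpha u_d\,(1/\beta-p)_+\ \ge\ v_d/\beta .$$
To check (F2) with $K=\beta/\Lambda$, draw $L$ from the lottery of Lemma 6 for $i=J$. That lottery is a Borel function of the utilities, and mixing preserves (2). Proposition 3 now gives inequality at most $\alpha^2qK=\alpha^4/\Lambda$, and at most $\alpha^2K=\beta\alpha^2/\Lambda$ under agreement.

*Lower bounds.* Fix $s\in(1,\alpha^2)$ and write $\rho=\rho(s)$. Consider the ladder with $u_j=s^{j-m}$ for $j\ge1$ and one borrower type per group. Let $C$ be as in Lemma 7, and put $b^*=\sup_{c\in C}b(c)$. By Lemma 7(1), $b^*\ge y/\beta$.

Fix $\mu>0$. For $j=1,\dots,m$, define
$$N_j(c)=\mathbb E_0\max(u_J,u_j)-\frac{u_j}{\beta},\qquad \Psi_j(c)=N_j(c)+\mu\rho^{1-j}\big(b^*-b(c)\big),\qquad V_j=\inf_{C}\Psi_j .$$
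Both terms of $\Psi_j$ are nonnegative on $C$. Since $N_m\equiv1-1/\beta$, we have $V_m=1-1/\beta$.

For $\delta>0$, let bank $B_j$ maximize $-\Psi_j(c)+\delta f(c)$, where $f(c)$ is the probability of decision $j-1$ in group 0. This objective is affine in $c$, so up to a constant it is a revenue function. Its unique unconstrained optimum gives $j-1$ to group 0 and $m$ to group 1. Any optimum $c$ of $B_j$ in $C$ satisfies $\Psi_j(c)\le V_j+\delta$.

Suppose $j\ge2$, and write $f=f(c)$. In group 0, let $v_{j-1}=\alpha u_{j-1}$ and $v_i=u_i/\alpha$ for all other $i$. Lemma 7(2) gives
$$w(c)+(\alpha^2-1)fu_{j-1}\ge qu_{j-1}.$$
Since $w(c)\le N_{j-1}(c)+u_{j-1}/\beta$, it follows that
$$N_{j-1}(c)\ge(\alpha^2-1)(1/\beta-f)\,u_{j-1}.\tag{3}$$
Next, $\max(u_J,u_j)-\max(u_J,u_{j-1})$ is always nonnegative, and it equals $(s-1)u_{j-1}$ when $J=j-1$. Together with (3), this gives
$$N_j(c)\ \ge\ N_{j-1}(c)-(s-1)(1/\beta-f)u_{j-1}\ \ge\ \Big(1-\frac{s-1}{\alpha^2-1}\Big)N_{j-1}(c)=\frac{N_{j-1}(c)}{\rho}.$$
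Hence $V_{j-1}\le\Psi_{j-1}(c)\le\rho\Psi_j(c)\le\rho(V_j+\delta)$. Letting $\delta\to0$ and iterating, we obtain
$$V_1\le V:=(1-1/\beta)\rho^{m-1}.$$

Finally, an optimum $c$ of bank $B_1$ has $\Psi_1(c)\le V+\delta$. Therefore
$$w(c)\le\frac{u_1}{\beta}+V+\delta=\frac{\Lambda(s)}{\beta}+\delta,\qquad b(c)\ge\frac y\beta-\frac{V+\delta}{\mu}.$$
Let $\delta\to0$ and $\mu\to\infty$. By Lemma 7(3), the inequality of $C$ is at least $\alpha^2y/\Lambda(s)$. It remains to let $y\uparrow\alpha^2$, or $y\uparrow1$ under agreement, and to optimize over $s$. ∎

The lower bounds never assume that the bank may reject everyone. They hold even for a regulator that can force it to lend at a loss.

**Corollary 8.** *For $\beta=1$, we have $I=\alpha^{2m+2}$ and $I^{\mathrm{agr}}=\alpha^{2m}$. For $1<\beta\le\alpha^2$,*
$$\sup_m I(m,\alpha,\beta)=\lim_{m\to\infty}I(m,\alpha,\beta)=\alpha^2\left(\frac{\alpha^2-1}{\beta-1}\right)^{1-1/\alpha^2}.$$

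## 4 Regulating without Lotteries

Condition (2) constrains the probabilities with which each individual is treated. A regulator that audits only aggregate outcomes cannot enforce it, because the bank can choose *who* receives the upgrade. We now quantify the resulting loss.

**Definition 9.** A regulation is *lottery-free* if every bank has a deterministic bank-optimal classifier. Define $I^{\mathrm{lf}}(m,\alpha,\beta)$ like $I$, but over atomless populations and lottery-free regulations.

We use the following theorem of Dvoretzky, Wald, and Wolfowitz (1951). *On an atomless probability space with finitely many actions, take a randomized rule and finitely many bounded measurable functions of the state and action. Then some deterministic rule gives each of these functions the same expectation.*

In particular, on an atomless population, any regulation determined by finitely many averages $\mathbb E[\varphi_k(X,A,J)]$ is lottery-free. This covers WE with any substitute for $u$, the other named constraints of Section 2.1, and any combination of them.

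For $0\le t<1$, define
$$z_1(t)=\frac{1-t}{1-t/\beta},\qquad z_l(t)=1-t+tq\,z_{l-1}(t)\quad(l\ge2),\qquad Z=\sup_{0\le t<1}z_m(t).$$
We have $z_2-z_1=tz_1(q-1/\beta)$ and $z_{l+1}-z_l=tq(z_l-z_{l-1})$. So the sequence is nondecreasing, and it is strictly increasing for $t>0$.

**Theorem 10.** *For all $m\ge1$, $\alpha>1$, and $1\le\beta\le\alpha^2$,*
$$I^{\mathrm{lf}}(m,\alpha,\beta)=\alpha^4Z/\beta .$$
*If safety is required only under agreement, the worst-case inequality is still at least $\alpha^2Z/\beta$.*

**Proof of Theorem 10.** *Upper bound.* For each borrower, let
$$g_0=0,\qquad g_l=\beta u_l-\max(u_l,\alpha^2u_{l-1})\quad(l\ge1).$$
Permit a floor rule in group $a$ if $\mathbb E_a g_L\ge0$. This set is closed and convex.

We check (F1). If $L\le d$, then $J=d$, and
$$\beta v_J-v_d\ge(\beta-1)u_L/\alpha\ge g_L/\alpha .$$
If $L>d$, then
$$\beta v_J-v_d\ge\beta u_L/\alpha-\alpha u_{L-1}\ge g_L/\alpha .$$
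Taking expectations proves (F1).

We check (F2) with $K=Z$. Fix a borrower and a decision $i\ge1$. Let $\omega$ be the maximum of $\mathbb Eu_L$ over lotteries on $\{0,\dots,i\}$ with $\mathbb Eg_L\ge0$. This linear program is feasible, since $L=0$ is allowed. By duality, there is $\kappa\ge0$ such that $u_l+\kappa g_l\le\omega$ for all $l\le i$.

Put $t=\kappa\beta/(1+\kappa\beta)$. According to which term attains the maximum in $g_l$, the dual constraint reads
$$u_l\le\omega z_1(t)\qquad\text{or}\qquad u_l\le(1-t)\omega+tq\,u_{l-1}.$$
The first case applies at $l=1$. By induction and the monotonicity of $z_l$, we get $u_i\le\omega z_i(t)\le\omega Z$. Now draw $L$ from an optimal lottery for $i=J$, with $L=0$ when $J=0$. The choice can be made measurably, by taking the first optimal basic solution. This proves (F2).

By Proposition 3, $C_q$ is $\beta$-safe and has inequality at most $\alpha^2qZ=\alpha^4Z/\beta$. To see that it is lottery-free, take a bank-optimal $c$ and a plan attaining both $F_0(c)$ and $F_1(c)$. The Dvoretzky–Wald–Wolfowitz theorem gives a deterministic plan with the same revenue and the same $\mathbb E_au_J$, $\mathbb E_au_L$, and $\mathbb E_ag_L$ for both $a$. Its classifier lies in $C_q$ and is bank-optimal.

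*Lower bound.* Fix $t\in(0,1)$. Take the ladder $u_l=z_l(t)$, with $X$ uniform on $[0,1]$ and independent of $A$. Let $C$ be lottery-free and as in Lemma 7. We show that its inequality is at least $\alpha^2yu_m/\beta$. For $m=1$, this follows from parts (1) and (3) of Lemma 7, since $w\le u_1\le1$. So assume $m\ge2$.

Let $C'$ be the set of deterministic members of $C$, and put $b^*=\sup_{C'}b$. By Lemma 7(1), $b^*\ge yu_m/\beta$. For $\mu>0$, set
$$\Psi(c)=w(c)+\mu\big(b^*-b(c)\big),$$
and note that $\inf_{C'}\Psi\le u_m$. Given $\delta>0$, choose $c\in C'$ with $\Psi(c)\le\inf_{C'}\Psi+\delta$. Below, constants in $O(\delta)$ depend only on $\alpha$, $\beta$, $\mu$, and the ladder.

We build a bank that would like to demote $c$ by one step. In group 0, let $d=c-1$ where $c\ge2$, and $d=c$ elsewhere. In group 1, let $d=m$. For each borrower, the bank earns $\delta$ from $d$, earns $0$ from $c$ if $c\ne d$, and earns $-1$ from every other decision. Subtracting the value of rejection normalizes this to a revenue function. Let $c'$ be a deterministic optimum of this bank.

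Since $c'$ earns at least as much as $c$, we have $\mathbb P(c'\notin\{c,d\})\le\delta$. With $\gamma=\min_l(u_l-u_{l-1})>0$, this gives
$$b(c')\ge b(c)-O(\delta),\qquad w(c')\le w(c)-\gamma\,\mathbb P(c'=d\ne c\mid A=0)+O(\delta).$$
But $\Psi(c')\ge\Psi(c)-\delta$ by the choice of $c$. Consequently,
$$\mathbb P(c'\ne c\mid A=0)=O(\delta).\tag{4}$$

In group 0, let $v$ equal $\alpha u$ at decision $d$ for borrowers with $d\ne c$, and let it equal $u/\alpha$ everywhere else. Define
$$h_0=0,\qquad h_1=(\beta-1)u_1,\qquad h_l=\beta u_l-\alpha^2u_{l-1}\quad(l\ge2).$$
Then (4) and Lemma 7(2), applied to $c'$, give
$$\mathbb E_0h_{c}=\alpha\big(\beta W_{v,c}(0)-W_{v,d}(0)\big)\ge-O(\delta).$$
For $\kappa=t/(\beta(1-t))$, the recursion defining $z_l$ says that $u_l+\kappa h_l=1$ for every $l\ge1$. For $l=0$ this sum is $0$. Hence $w(c)\le1+O(\delta)$, and the same bound holds for $w(c')$.

On the other hand, $\mu(b^*-b(c))\le\Psi(c)\le u_m+\delta$, so
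$$b(c')\ge\frac{yu_m}{\beta}-\frac{u_m+\delta}{\mu}-O(\delta).$$
Apply Lemma 7(3) to $c'$, let $\delta\to0$, and then let $\mu\to\infty$. The inequality of $C$ is at least $\alpha^2y\,z_m(t)/\beta$. Finally, let $y\uparrow\alpha^2$, or $y\uparrow1$ under agreement, and optimize over $t$. ∎

**Corollary 11.** *We have $I^{\mathrm{lf}}=\alpha^{2m+2}$ for $\beta=1$, and $I^{\mathrm{lf}}=\alpha^2$ for $\beta=\alpha^2$. For fixed $1<\beta<\alpha^2$,*
$$\frac{\alpha^2q^m}{e\,m}\le I^{\mathrm{lf}}(m,\alpha,\beta)=O\!\left(\frac{q^m}{m}\right).$$

When $\beta=\alpha^2$, both of our standards have ratio $1$, so by (1) the regulation $C_q$ is WE itself. Thus WE is $\alpha^2$-safe for every $m$. Corollary 11 shows that any lottery-free regulation with a better safety factor must, in the worst case, tolerate exponentially large inequality.

## 5 Conclusions

With one loan type, a mismatch changes how much borrowers value a loan, but everyone weakly prefers it to rejection. With several, a mismatch can also change their rankings. We have determined the resulting worst-case trade-off between harm and inequality, with and without enforceable lotteries. Whenever the permitted harm lies strictly between $1$ and $\alpha^2$, the two answers are exponentially far apart.

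Our bounds are worst-case. A regulator that knows more about the bank's revenues or the borrowers' rankings may do better. For safety under agreement with $\beta>1$, the bounds of Theorem 5 differ by a factor of $\beta$, and the exact value remains open. It would also be useful to know how much revenue the bank loses under the optimal floors.

## A Proof of Corollary 8

For $\beta=1$, we have $\Lambda=\alpha^{-2(m-1)}$, which gives both values.

For $\beta>1$, put $\theta=1/(\alpha^2-1)$ and $\phi(\xi)=e^{-\xi}+(\beta-1)e^{\theta\xi}$. The convex function $\xi\mapsto\log\rho(e^\xi)$ has value $0$ and slope $\theta$ at $0$. Hence $\rho(s)\ge s^\theta$, and so $\Lambda(s)\ge\phi((m-1)\log s)$. Conversely, for each fixed $\xi\ge0$, the value $\Lambda(e^{\xi/(m-1)})$ tends to $\phi(\xi)$ as $m\to\infty$. Thus $\Lambda\ge\min_{\xi\ge0}\phi(\xi)$ for every $m$, with equality in the limit.

The minimizer satisfies $e^{(1+\theta)\xi}=(\alpha^2-1)/(\beta-1)\ge1$, and the minimum is $\alpha^2e^{-\xi}$. Since $1/(1+\theta)=1-1/\alpha^2$, Theorem 5 gives the stated formula. ∎

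## B Proof of Corollary 11

For $\beta=1$, we have $z_1=1$, and induction gives $z_m\le q^{m-1}$, with equality in the limit $t\to1$. For $\beta=\alpha^2$, induction gives $z_m\le1$, with equality at $t=0$.

Now let $1<\beta<\alpha^2$. Unrolling the recursion gives
$$z_m(t)=(1-t)\sum_{i=0}^{m-2}(tq)^i+(tq)^{m-1}z_1(t),\qquad\text{where}\quad 1-t\le z_1(t)\le\frac{\beta}{\beta-1}(1-t).$$
Taking $t=1-1/m$ and keeping only the last term yields $Z\ge q^{m-1}/(em)$. Since $(1-t)t^i\le1/(i+1)$ and $q>1$, we also have
$$Z\le\frac{\beta}{\beta-1}\sum_{i=0}^{m-1}\frac{q^i}{i+1}=O\!\left(\frac{q^m}{m}\right).$$
All the claims now follow from $I^{\mathrm{lf}}=\alpha^2qZ$. ∎
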